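# Threshold Quantizers Uniquely Maximize Mutual Information for a Gaussian Input in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a real Gaussian input $X$ observed in additive Gaussian noise, and a receiver that maps the observation $Y$ to one of $K$ symbols $Z$ so as to maximize $I(X;Z)$. The quantizer may be randomized, and its cells may be arbitrary measurable sets. We show that, for every $K\ge2$ and every finite positive signal-to-noise ratio, there is exactly one optimal quantizer up to relabeling and null sets. It has $K-1$ thresholds, placed symmetrically about the mean. These thresholds form the only stationary point of the mutual information among $K$-level threshold quantizers, so a bisection on the first threshold finds the global optimum. The proof rests on a sharp inequality for a single cell, whose equality cases are a one-parameter family of intervals and their mirror images.

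## I. Introduction

A digital receiver reduces each continuous observation to finitely many symbols. When a decoder follows, the natural figure of merit is the mutual information between the channel input and the quantized output. Three questions then arise. Can the receiver simply compare the observation with thresholds? Is the best quantizer unique? Can it be found by a one-dimensional search? Nguyen and Nguyen [1] studied these questions for a binary input and a binary output.

With a binary input, the posterior distributions lie on a line segment. Optimal cells are separated by hyperplanes in the space of posteriors, so they are intervals of the likelihood ratio. With a larger input alphabet, the posteriors lie on a curve, which a hyperplane can cut many times. Threshold quantizers can then be strictly suboptimal, even in Gaussian noise.

We answer all three questions for the capacity-achieving input of the power-constrained Gaussian channel, whose posteriors span an infinite-dimensional space. For a Gaussian input, every $K\ge2$ and every finite positive signal-to-noise ratio (SNR), we prove the following.

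1. Every optimal $K$-level quantizer is a threshold quantizer.
2. The optimal quantizer is unique and symmetric.
3. Its first threshold is the only sign change of an explicit function of one variable.

The first statement is the main contribution. The results concern the quantization of one input symbol at a time, with no constraint on the distribution of $Z$.

Section II reviews earlier work, and Section III formulates the problem. Section IV determines the structure of optimal quantizers, and Section V proves uniqueness. Section VI shows by example that the conclusions can fail outside the Gaussian model.

## II. Related Work

Burshtein et al. [3] proved the hyperplane separation property, and Kurkoski and Yagi [4] used it to compute optimal quantizers for binary inputs. The preprint [1] asserts that the optimal likelihood-ratio threshold for a binary input is always unique. This needs further hypotheses (Example 2), and the journal version [2] instead gives a procedure that finds all local optima. We take our questions from [1] but do not use its uniqueness claim.

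For larger input alphabets, He et al. [5] compute the best threshold quantizer by dynamic programming. They show that it is globally optimal when the posteriors are ordered along a line segment, and report that a monotone likelihood ratio is not sufficient. Monsees et al. [6] study the curve of posteriors for finite input alphabets. For jointly Gaussian variables, the information bottleneck [7] constrains $I(Y;Z)$ instead of the number of levels, and its solution is not a finite quantizer. The recent finite-rate designs in [8] model quantization as additive noise.

Our problem is also related to Gaussian noise stability. Kindler, O'Donnell and Witmer [10], in a result close to Borell's theorem [9], show that halfspaces are the most informative binary functions of a given mean. Thus a single threshold is known to suffice when $K=2$. This argument does not extend to $K\ge3$, because the cells cannot all be half-lines. The multi-part conjectures in [11] concern dimension at least $K-1$. We know of no earlier proof of threshold optimality that covers all $K$ and all SNRs.

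For squared error, Fleischer [12] and Trushkin [13] proved uniqueness for log-concave sources. Boutoille and Pagès [14] treat certain scalar Bregman divergences. In those problems the optimal cells are automatically intervals. Our Theorem 3 adapts this line of argument and the recursion of Max [15].

Our structure theorem uses four known ideas: dual prices as in linear relaxations of clustering [16], two-point rearrangement [17], the method of moving planes [18], [19], and the monotonicity of truncated variances [20]. The new ingredients are the construction of the price and the way the Gaussian correlation advances the moving plane.

## III. Problem Description

After centering and scaling, the channel is
$$Y=\rho X+\sigma N,\qquad 0<\rho<1,\qquad \sigma^2=1-\rho^2,$$
where $X$ and $N$ are independent standard normal variables. The SNR is $\rho^2/\sigma^2$. Let $\phi$ and $\gamma$ be the standard normal density and measure. Given $Y=y$, the input has the $N(\rho y,\sigma^2)$ density $p_y$, and $E_y$ denotes expectation under it. Logarithms are natural.

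A *cell* is a measurable function $a:\mathbb R\to[0,1]$. We identify sets with their indicators and ignore null sets. A *$K$-level quantizer* consists of cells $a_1,\dots,a_K$ with sum $1$, where $a_z(y)=P(Z=z\mid Y=y)$. For a cell with $\gamma(a)=\int a\,d\gamma>0$, put
$$q_a(x)=E\,a(\rho x+\sigma N),\qquad p_a=\frac{q_a\phi}{\gamma(a)}=\frac1{\gamma(a)}\int a(y)\,p_y\,d\gamma(y).$$
Our goal is to maximize $I(X;Z)=\sum_zG(a_z)$, where $G(0)=0$ and
$$G(a)=\gamma(a)D(p_a\|\phi)=\int q_a\log q_a\,d\gamma-\gamma(a)\log\gamma(a).\tag{1}$$

Let $D_0(y)=D(p_y\|\phi)=\rho^2y^2/2+\text{const}$, and let $g_a(y)=E_y\log q_a(X)$. The loss from assigning $y$ to the cell $a$ is
$$d_a(y)=D(p_y\|p_a)=D_0(y)-g_a(y)+\log\gamma(a).\tag{2}$$
For any other cell $a'$ we have $\int a'g_a\,d\gamma=\int q_{a'}\log q_a\,d\gamma$. Therefore
$$G(a')=\int a'(D_0-d_a)\,d\gamma+\gamma(a')D(p_{a'}\|p_a).\tag{3}$$

The function $\log q_a(x)+\rho^2x^2/(2\sigma^2)$ is smooth and convex, and $\log q_a\le0$. Hence $\log q_a$ grows at most quadratically, and its derivative at most linearly. In particular, $g_a$ is smooth and $g_a'(y)=O(1+|y|)$. For an interval, the derivatives of $\log q_a(x)$ in the endpoints also grow polynomially in $x$. These bounds justify the differentiations under the integral sign below.

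For $J=[s,t]$, write $d_-(s,t)=d_J(s)$ and $d_+(s,t)=d_J(t)$, where the opposite endpoint may be infinite. From (1),
$$\partial_tG(J)=\phi(t)\,[D_0(t)-d_+(s,t)],\qquad \partial_sG(J)=-\phi(s)\,[D_0(s)-d_-(s,t)].\tag{4}$$

A *threshold quantizer* has cells $[h_{i-1},h_i]$ with $-\infty=h_0<h_1<\dots<h_K=\infty$. We denote its mutual information by $I(\mathbf h)$. By (4), the vector $\mathbf h$ is a stationary point of $I$ exactly when
$$d_+(h_{i-1},h_i)=d_-(h_i,h_{i+1}),\qquad i=1,\dots,K-1.\tag{5}$$
We call $\mathbf h$ *symmetric* if $h_i=-h_{K-i}$ for all $i$.

## IV. Optimal Quantizer Structure

Throughout this section, $K\ge2$ and $\mathbf h^*$ is a symmetric stationary vector. Theorem 3, whose proof uses only Lemma 1 from this section, shows that such a vector exists.

**Theorem 1.** *There is a constant $\lambda>0$, depending on $K$ and $\rho$, such that every quantizer with any finite number $M$ of levels satisfies*
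$$I(X;Z)\le I(\mathbf h^*)+(M-K)\lambda.$$
*If $M=K$ and equality holds, then the quantizer is a threshold quantizer, up to relabeling.*

The proof assigns a price to each observation so that no cell earns a larger profit than the cells of $\mathbf h^*$. We use the following notation.

1. $\Omega(s,t)=d_+(s,t)-d_-(s,t)$, with $\Omega(t,t)=0$.
2. A dot denotes the derivative $\partial_s+\partial_t$ under translation of the interval.
3. The subscripts in $\Omega_t$ and $\Omega_{st}$ denote partial derivatives.

Symmetry gives $d_+(s,t)=d_-(-t,-s)$, so $\Omega(-t,t)=0$. Convexity of divergence gives
$$d_{[s,t]}(y)\le\frac{\rho^2(t-s)^2}{2\sigma^2},\qquad s\le y\le t.\tag{6}$$

We also use the monotone likelihood ratio (MLR) property of the family $p_y$ in two forms. If one mixture of the $p_y$ uses only points $y\le c$, and a different mixture uses only points $y\ge c$, then the ratio of the second to the first is strictly increasing. If $F$ is strictly increasing and has polynomial growth, then $E_yF(X)$ has a positive derivative in $y$.

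Lemmas 1 and 2 describe the losses at the ends of an interval.

**Lemma 1.** *Let $s<t$.*

1. *$\partial_td_->0$ and $\partial_sd_+<0$.*
2. *$\dot d_-<0<\dot d_+$. This also holds for $d_-(s,\infty)$ and $d_+(-\infty,t)$.*
3. *$\dot\Omega(s,t)=(t-s)\,w(s,t)$, where $w$ is continuous, $0<w<\rho^2$, and $w$ does not decrease when the interval is enlarged.*

*Proof.* See Appendix A. ∎

**Lemma 2.** *If $s<t$ and $s+t\ge0$, then $\Omega_{st}\le0$ and $\partial_t\dot d_-<0$.*

*Proof.* See Appendix B. ∎

Next we embed the cells of $\mathbf h^*$ in a continuous family of intervals whose endpoint losses are given by one function $\beta$.

**Lemma 3.** *Put $s^*=h^*_{K-1}$. There are a number $b>0$, an even continuous function $\beta>0$, and a map $T:[-b,\infty)\to[b,\infty]$ with the following properties.*

1. *$\beta$ is nondecreasing on $[0,\infty)$ and is $C^1$ outside a finite set. On $(0,b)$, $\beta'(y)=y\,w(-y,y)$.*
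2. *For $-b\le s<t\le\infty$, we have $d_-(s,t)\le\beta(s)$ exactly when $t\le T(s)$. We have $d_-(s,t)=\beta(s)$ exactly when $s\le s^*$ and $t=T(s)$.*
3. *$T$ is a continuous, piecewise $C^1$ bijection from $[-b,s^*)$ to $[b,\infty)$. On this domain, $T(s)-s$ is nondecreasing and $\beta(T(s))=d_+(s,T(s))$. For $s\ge s^*$, $T(s)=\infty$.*
4. *Each cell of $\mathbf h^*$ is one of the intervals $J_s=[s,T(s)]$, $-b\le s\le s^*$, or the mirror image $-J_s$ of one.*

*Proof.* See Appendix C. ∎

Define the price $v=D_0-\beta$, which grows at most quadratically by (6).

**Lemma 4.** *If $-b\le s<t<\infty$, $t\le T(s)$ and $s+t\ge0$, then*
$$\beta(t)-\beta(s)\ge\Omega(s,t).\tag{7}$$
*Moreover, $v'>0$ on $(0,\infty)$ outside a finite set, and $v(y)>0$ for large $y$.*

*Proof.* See Appendix D. ∎

The profit of a cell is
$$\Psi(a)=G(a)-\int av\,d\gamma=\int a(\beta-d_a)\,d\gamma.$$
By (4) and Lemma 3, $\Psi(J_s)$ has zero derivative in $s$ outside a finite set. It is continuous on $[-b,s^*]$, so it equals a constant $\lambda$.

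**Theorem 2.** *We have $\lambda>0$, and $\Psi(a)\le\lambda$ for every cell $a$. Equality holds exactly for the intervals $\pm J_s$, $-b\le s\le s^*$.*

*Proof.* We proceed in five steps.

**Step 1: Maximizers exist and are level sets.** Let $\eta$ be continuous with at most linear growth. Put $\Psi_\eta(a)=\Psi(a)+\int a\eta\,d\gamma$, and suppose $\sup\Psi_\eta>0$. By (6), short intervals have positive profit. So this assumption holds for $\eta=0$ and for the small perturbations used below.

The cells form a weakly compact subset of $L^2(\gamma)$. Weak convergence of cells gives bounded pointwise convergence of $q_a$. By (1), $\Psi_\eta$ is weakly continuous on this set, so it has a maximizer.

Let $a$ be any maximizer, and put $f=\beta+\eta-d_a$. By (3),
$$\Psi_\eta(a')=\int a'f\,d\gamma+\gamma(a')D(p_{a'}\|p_a).$$
Take $a'$ to be either $\{f>0\}$ or $\{f\ge0\}$. Then $\int a'f\,d\gamma\ge\int af\,d\gamma>0$. Maximality forces $a=1$ on $\{f>0\}$ and $p_{a'}=p_a$. Gaussian convolution is injective, so $a$ is a constant multiple of $a'$, and the constant must be $1$. Thus, almost everywhere,
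$$a=1_{\{f>0\}}=1_{\{f\ge0\}}.\tag{8}$$

**Step 2: Reflections.** Say that a function $F$ *leans right of $c$* if $F(c+u)\ge F(c-u)$ for almost every $u>0$. Let $\phi_\sigma$ be the density of $\sigma N$. For $x>0$,
$$EF(c+x+\sigma N)-EF(c-x+\sigma N)=\int_0^\infty[F(c+u)-F(c-u)]\,[\phi_\sigma(u-x)-\phi_\sigma(u+x)]\,du,\tag{9}$$
and the last bracket is positive. Hence, if a set $A$ leans right of $c$, then $q_A$ leans right of $c/\rho$ and $g_A$ leans right of $c/\rho^2$.

Let $A^+$ be obtained from $A$ by moving each negative point to its mirror image whenever that image is not in $A$. This preserves $\gamma(A)$, the integral over $A$ of each even function, and the sum $q_A(x)+q_A(-x)$. By (9), for $x>0$,
$$q_{A^+}(x)-q_{A^+}(-x)\ge|q_A(x)-q_A(-x)|.$$
The inequality is strict unless $1_A(u)-1_A(-u)$ has one sign on $u>0$. Strict convexity of $q\log q$ now gives
$$\Psi(A^+)\ge\Psi(A),\quad\text{with equality only if }A=\pm A^+.\tag{10}$$

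**Step 3: Moving planes.** Let $A$ maximize $\Psi$. Let $\eta$ be an even $C^1$ function whose support is compact and avoids $0$ and the exceptional points of Lemmas 3 and 4. We claim that $\Psi$ has a maximizer $B$ which leans right of every $c\le0$ and satisfies
$$\int_B\eta\,d\gamma\ge\int_A\eta\,d\gamma.\tag{11}$$

For small $\delta>0$, the even function $v-\delta\eta$ is nondecreasing on $[0,\infty)$ by Lemma 4. So $\delta\eta-v$ leans right of every $c\le0$. Let $A_\delta$ be a maximizer for the perturbation $\delta\eta(y)+\delta^2y$, and write $g=g_{A_\delta}$. By (2) and (8), $A_\delta=\{f>0\}$, where
$$f(y)=g(y)+\delta\eta(y)-v(y)+\delta^2y-\log\gamma(A_\delta).$$

Passing to $A_\delta^+$ strictly increases $\int_{A_\delta}y\,d\gamma$ unless $A_\delta=A_\delta^+$. By (10), therefore, $A_\delta$ leans right of $0$, and so does $g$.

Since $g$ is smooth and $g'$ has linear growth, there is a constant $C$ with $|g'(x+u)-g'(x-u)|\le Cu$ for all $|x|\le1$ and $u>0$. For $-1\le c\le0$, integration over $x\in[c,0]$ gives $g(c+u)-g(c-u)\ge-C|c|u$. Consequently,
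$$f(c+u)-f(c-u)\ge(2\delta^2-C|c|)\,u.$$
Thus $A_\delta$ leans right of every $c$ in some interval $[-c_0,0]$ with $c_0>0$.

Now suppose that $A_\delta$ leans right of some $c\le0$. By Step 2, $g$ leans right of $c/\rho^2$. So do the other terms of $f$, and hence so does $A_\delta$. Because $\rho<1$, repetition covers all $c\le0$.

Finally, comparison of $A_\delta$ with $A$ gives
$$0\le\Psi(A)-\Psi(A_\delta)\le\delta\Big(\int_{A_\delta}\eta\,d\gamma-\int_A\eta\,d\gamma\Big)+O(\delta^2).$$
A weak limit point $B$ of $A_\delta$ as $\delta\to0$ therefore maximizes $\Psi$ and satisfies (11). The leaning inequalities are linear, so they pass to the limit. By Step 1, $B$ is a set.

**Step 4: The set $B$ is one of the intervals $J_s$.** Write $B=\{f>0\}$ with $f=\beta-d_B$. Suppose $y\in B$, $y<0$ and $y<y'\le-y$. Reflection about $(y+y')/2$ shows that almost every point near $y'$ lies in $B$. Hence $f\ge0$ on $[y,-y]$.

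Let $s=\inf B$. If $s=-\infty$, then $f\ge0$ everywhere and $B=\mathbb R$ by (8). This gives $f=-v$, contrary to Lemma 4. So $s$ is finite and $f(s)=0$.

If $s<0$, then $f\ge0$ on $[s,-s]$. If $s\ge0$, write
$$d_B(y)=\frac{\rho^2(y-s)^2}{2\sigma^2}-E_y\log\frac{p_B}{p_s}.$$
MLR gives $d_B'(s)<0$. Since $\beta$ is nondecreasing on $[s,\infty)$, we have $f>0$ immediately to the right of $s$.

In either case, let $J=[s,t]$ be the largest interval starting at $s$ on which $f\ge0$. Then $s<t\le\infty$ and $s+t\ge0$. Also $J\subset B$ by (8), and $f(t)=0$ if $t$ is finite.

Suppose $B\ne J$. Then $t$ is finite and $B\setminus J$ lies to the right of $J$. By MLR, the function
$$d_J(y)-d_B(y)=E_y\log(p_B/p_J)$$
is strictly increasing. Its $\gamma$-average over $J$ is $-D(p_J\|p_B)<0$, so it is negative at $s$. Since $d_B=\beta$ at $s$ and $t$, we obtain
$$d_-(s,t)<\beta(s),\qquad\beta(t)-\beta(s)<\Omega(s,t).\tag{12}$$
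If instead $B=J$, then $d_-(s,t)=\beta(s)$. Thus $d_-(s,t)\le\beta(s)$ in both cases.

This forces $s\ge-b$. Otherwise, with $r=T^{-1}(-s)$, we would have $-r<b<-s\le t$ and
$$\beta(s)=d_+(r,-s)=d_-(s,-r)<d_-(s,t).$$
By Lemma 3, $t\le T(s)$. Now (7) excludes (12), so $B=J$. Part 2 of Lemma 3 gives $s\le s^*$ and $B=J_s$.

Taking $\eta=0$ shows that $\max\Psi=\lambda$. In particular, $\lambda>0$.

**Step 5: There are no other maximizers.** Let $A$ be any maximizer. Steps 3 and 4 give
$$\int_A\eta\,d\gamma\le\max_{-b\le s\le s^*}\int_{J_s}\eta\,d\gamma\tag{13}$$
for the functions $\eta$ of Step 3. Both sides are Lipschitz in $\eta\in L^1(\gamma)$. By density, (13) holds for every even integrable $\eta$.

For a set $S$, put $n_S(y)=1_S(y)+1_S(-y)$. Let $\eta_1=0$ on $[-b,b]$. Elsewhere, let $\eta_1=1$ where $n_A\ge1$ and $\eta_1=-1$ where $n_A=0$. Outside $[-b,b]$ we have $n_{J_s}\le1$, so $\eta_1n_{J_s}\le\eta_1n_A$ pointwise. By (13), some $s_0$ satisfies $n_{J_{s_0}}=n_A$ on $(b,\infty)$. This identity determines $T(s_0)$, so $s_0$ is the unique maximizer in (13) for $\eta_1$.

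Apply (13) to $\eta_1+\epsilon\eta$, with $\eta$ even and bounded. A maximizing parameter $s_\epsilon$ satisfies $\int_{J_{s_\epsilon}}\eta\,d\gamma\ge\int_A\eta\,d\gamma$. By compactness and uniqueness, $s_\epsilon\to s_0$ as $\epsilon\downarrow0$. Hence $\int_{J_{s_0}}\eta\,d\gamma\ge\int_A\eta\,d\gamma$ for every such $\eta$, which means that $n_A=n_{J_{s_0}}$.

Since $s_0+T(s_0)\ge0$, it follows that $A^+=J_{s_0}$. The equality case of (10) gives $A=\pm J_{s_0}$. ∎

*Proof of Theorem 1.* The cells of a quantizer sum to $1$. By Theorem 2,
$$I(X;Z)=\sum_{z=1}^M\Psi(a_z)+\int v\,d\gamma\le M\lambda+\int v\,d\gamma.$$
By part 4 of Lemma 3, $I(\mathbf h^*)=K\lambda+\int v\,d\gamma$. This proves the inequality. Equality requires every cell to be one of the intervals $\pm J_s$, and a partition of the line into intervals is a threshold quantizer. ∎

## V. Uniqueness of the Optimal Quantizer for a Given Number of Levels

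It remains to compare threshold quantizers with each other. We reduce the equations (5) to one equation in $h_1$.

**Theorem 3.** *For every $K\ge2$, the function $I(\mathbf h)$ has exactly one stationary point, and this point is symmetric.*

*Proof.* The mutual information attains its maximum on the compact set of weakly ordered threshold vectors in $[-\infty,\infty]^{K-1}$. Splitting an interval strictly increases it, because the two parts have different posteriors. A maximizer therefore has $K$ nonempty cells and is stationary.

For uniqueness, regard $h_1$ as a variable. Once $h_1,\dots,h_i$ are defined, put
$$u_i=d_+(h_{i-1},h_i),\qquad F_i=u_i-d_-(h_i,\infty).$$
By Lemma 1 and (6), $d_-(h_i,t)$ increases strictly from $0$ to $d_-(h_i,\infty)$ as $t$ increases. Thus the $i$th equation in (5) has a finite solution $h_{i+1}$ exactly when $F_i<0$, and that solution is unique.

Let primes denote derivatives in $h_1$. We show by induction that $h_i'>0$ and $u_i'>0$. For $i=1$ this follows from Lemma 1. Differentiating (5) and the definition of $u_{i+1}$ gives
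$$u_i'=h_i'\,\dot d_-+(h_{i+1}'-h_i')\,\partial_td_-,$$
$$u_{i+1}'=h_{i+1}'\,\dot d_+-(h_{i+1}'-h_i')\,\partial_sd_+,$$
with all partial derivatives evaluated at $(h_i,h_{i+1})$. By Lemma 1, the first identity gives $h_{i+1}'>h_i'$. The second then gives $u_{i+1}'>0$.

It follows that $F_i'>0$. Inductively, the domain of each $F_i$ is an open interval unbounded below. Stationary vectors correspond exactly to zeros of $F_{K-1}$, so there is only one. Its mirror image is also stationary, so it is symmetric. ∎

Theorems 1 and 3 together give the main result.

**Corollary 1.** *For a Gaussian input in Gaussian noise, every $0<\rho<1$ and every $K\ge2$, the symmetric threshold quantizer defined by (5) is the unique maximizer of $I(X;Z)$ among all measurable or randomized $K$-level quantizers, up to relabeling and null sets.*

The same quantizer remains optimal for two larger classes of receivers.

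**Corollary 2.** *Let $K\ge2$.*

1. *Suppose that a random variable $S$, independent of $(X,Y)$ and known to the decoder, selects a quantizer with $M_S$ levels. If $EM_S\le K$, then $I(X;Z\mid S)\le I(\mathbf h^*)$.*
2. *Suppose that a scalar $X$ and a vector $\mathbf Y\in\mathbb R^n$ are jointly Gaussian, with $0<I(X;\mathbf Y)<\infty$. The unique optimal $K$-level quantizer of $\mathbf Y$ applies the thresholds of Corollary 1 to the standardized statistic $E[X\mid\mathbf Y]$.*

*Proof.* For part 1, average Theorem 1 over $S$. For part 2, $\mathbf Y$ is equivalent to the pair formed by this statistic and a residual, and the residual is independent of the pair formed by $X$ and the statistic. A quantizer of $\mathbf Y$ is therefore a randomized quantizer of the statistic, and Corollary 1 applies. ∎

**Algorithmic implication.** Define $F(h_1)=F_{K-1}(h_1)$, and put $F(h_1)=+\infty$ if the recursion stops before producing $h_{K-1}$. The proof of Theorem 3 shows that $F<0$ to the left of $h_1^*$ and $F>0$ to its right. From any bounded bracket, bisection locates $h_1^*$ to within $\epsilon$ after $O(\log(1/\epsilon))$ evaluations of the sign of $F$. Each evaluation solves at most $K-2$ monotone scalar equations.

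## VI. Examples

The following examples show that neither threshold structure nor uniqueness follows from a monotone likelihood ratio alone. Here $H$ is the binary entropy function, and information is measured in bits.

### A. Thresholds Can Be Suboptimal

**Example 1.** Let $Y=X+N$, where $X$ takes the values $-m,0,m$ with probabilities $\frac14,\frac12,\frac14$, and let $K=2$. As $m\to\infty$, the quantizer $1\{|Y|>m/2\}$ yields one bit.

For a single threshold $h$, we may assume $h\ge0$. Put $\theta=P(Y>h\mid X=0)\le\frac12$ and $\theta'=P(Y>h\mid X=m)$. Uniformly in $h\ge0$, the mutual information is
$$H(\theta/2+\theta'/4)-\tfrac12H(\theta)-\tfrac14H(\theta')+o(1).$$
The main term is continuous and strictly less than $1$ on $[0,\frac12]\times[0,1]$. For large $m$, every single-threshold quantizer is therefore suboptimal.

### B. The Optimal Threshold Need Not Be Unique

**Example 2.** Let $X$ be a fair bit, with conditional output densities
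$$\phi_0(y)=\tfrac12\phi(y+m)+\tfrac12\phi(y),\qquad\phi_1(y)=\phi_0(-y).$$
The ratio $\phi_0/\phi_1$ is strictly decreasing, so a single threshold is optimal [1], [3]. As $m\to\infty$, the threshold $0$ yields $1-H(\frac14)\approx0.189$ bits, whereas the threshold $m/2$ yields $H(\frac14)-\frac12\approx0.311$ bits. For large $m$, an optimal threshold is therefore nonzero, and its negative is also optimal.

## VII. Conclusion

For a Gaussian input in Gaussian noise, we showed that the information-maximizing $K$-level quantizer is a unique symmetric threshold quantizer, for every $K\ge2$ and every finite positive SNR. Bisection finds it, and neither randomization nor time sharing with the same average number of levels improves on it. The proof uses the Gaussian form of both the input and the noise. We have not determined whether the result extends to all log-concave inputs in Gaussian noise.

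## Appendix

### A. Proof for Lemma 1

Let $J=[s,t]$, and define
$$\nu=\gamma(J)p_J=\int_Jp_y\,d\gamma(y),\qquad R=\int\frac{p_sp_t}{\nu}\,dx,\qquad\kappa=\frac1{\gamma(J)}-R.$$
We have $\partial_tp_J=\phi(t)(p_t-p_J)/\gamma(J)$, and similarly for $s$. Therefore
$$\partial_td_-=\phi(t)\,\kappa,\qquad\partial_sd_+=-\phi(s)\,\kappa.\tag{14}$$
By MLR, $E_y[p_t/p_J]$ is strictly increasing in $y$. Its $\gamma$-average over $J$ is $1$, and its value at $s$ is $\gamma(J)R$. Hence $\kappa>0$, which proves part 1.

Next put
$$m_J(x)=E[Y\mid X=x,\,Y\in J],\qquad M_J(y)=E_y\,m_J(X),\qquad\mu=E[Y\mid Y\in J].$$
Under $E_y$, write $X=\rho y+\sigma N'$ with $N'$ an independent standard normal variable. Translate $s$, $t$ and $y$ at unit speed while holding $N'$ fixed. The interval $J-\rho X$ then moves at speed $\sigma^2$. Since $q_J(X)$ is the probability that $\sigma N$ falls in this interval, $\log q_J(X)$ changes at rate $\rho X-m_J(X)$. Also, $\log\gamma(J)$ changes at rate $-\mu$. By (2),
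$$\dot d_-=M_J(s)-\mu,\qquad\dot d_+=M_J(t)-\mu.\tag{15}$$
Moreover,
$$M_J'(y)=\frac{\rho^2}{\sigma^2}\,E\,V(J-\rho^2y-\rho\sigma N')>0,$$
where $V(S)$ is the variance of $\sigma N$ conditioned to lie in the interval $S$. The $\gamma$-average of $M_J$ over $J$ is $\mu$, so part 2 follows. The same computation applies to half-lines.

By (15), $\dot\Omega=(t-s)w$, where $w$ is the average of $M_J'(s+\theta(t-s))$ over $\theta\in[0,1]$. For fixed $\theta$, the interval $J-\rho^2(s+\theta(t-s))$ grows when $J$ grows. For part 3, it therefore suffices to show that $V$ increases strictly when a bounded interval is enlarged. This also gives $V<\sigma^2$.

Let $U\ge0$ be the distance from the conditioned variable to one endpoint. The derivative of $V$ when that endpoint moves outward is a positive multiple of $(EU)^2-\operatorname{Var}U$. The survival function $\bar F$ of $U$ is log-concave with $\bar F(0)=1$, so
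$$\bar F(x+x')\le\bar F(x)\bar F(x'),\qquad x,x'\ge0.$$
The inequality is strict on a set of positive measure because $U$ is bounded. Integrating gives $EU^2/2<(EU)^2$, as required. ∎

### B. Proof for Lemma 2

We keep the notation of Appendix A. Put $m=(s+t)/2\ge0$ and
$$\tau(y)=E_y\Big[\frac{p_sp_t}{\nu^2}\Big],\qquad\mu^*=\frac1R\int_Jy\,\tau(y)\,d\gamma(y).$$
By Fubini's theorem, $\int_J\tau\,d\gamma=R$ and $\int m_J\,p_sp_t/\nu\,dx=R\mu^*$.

We first prove
$$\tau(t)\ge\tau(s),\qquad\mu^*\ge\mu\ge\frac{s\phi(s)+t\phi(t)}{\phi(s)+\phi(t)}.\tag{16}$$
Up to a factor independent of $x$, the ratio $\nu/\sqrt{p_sp_t}$ equals
$$\int_0^{(t-s)/2}\cosh\Big(\frac{u(\rho x-m)}{\sigma^2}\Big)\,e^{-u^2/(2\sigma^2)}\,du.$$
Thus $p_sp_t/\nu^2$ is symmetric and unimodal about $m/\rho$. Gaussian convolution preserves this shape, so $\tau$ is symmetric and unimodal about $m/\rho^2\ge m$. This gives $\tau(t)\ge\tau(s)$. It also shows that $\tau1_J$ is a positive mixture of indicators of intervals $[s',t']\subset J$ with $s'+t'\ge2m$.

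The $\gamma$-mean of such an interval is at least that of $[2m-t',t']$. The $\gamma$-mean of $[m-u,m+u]$ is
$$m-\frac{\int_0^ux\tanh(mx)\cosh(mx)\,e^{-x^2/2}\,dx}{\int_0^u\cosh(mx)\,e^{-x^2/2}\,dx}.$$
Because $x\tanh(mx)$ is nondecreasing, this mean is nonincreasing in $u$ and is at least $m-u\tanh(mu)$. The first fact gives $\mu^*\ge\mu$. The second, at $u=(t-s)/2$, gives the last inequality in (16).

We now compute the two derivatives. We have
$$\sigma^2\,\partial_x\log(p_sp_t/\nu)=-x+\rho\,(s+t-m_J(x)).$$
Integrating against $p_sp_t/\nu$ gives $\int x\,p_sp_t/\nu\,dx=\rho R(s+t-\mu^*)$. Since $\partial_yp_y=\rho\sigma^{-2}(x-\rho y)p_y$, it follows that
$$\partial_sR=\phi(s)\tau(s)+\frac{\rho^2R}{\sigma^2}(t-\mu^*),\qquad\partial_tR=-\phi(t)\tau(t)-\frac{\rho^2R}{\sigma^2}(\mu^*-s).$$
By (14), $\Omega_{st}=-\phi(s)\partial_t\kappa-\phi(t)\partial_s\kappa$. The terms from $1/\gamma(J)$ cancel, leaving
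$$\Omega_{st}=\phi(s)\phi(t)\,[\tau(s)-\tau(t)]+\frac{\rho^2R}{\sigma^2}\big[\phi(t)(t-\mu^*)-\phi(s)(\mu^*-s)\big].$$
Both terms are nonpositive by (16).

Finally, $\partial_tm_J=\phi(t)\,p_t\,(t-m_J)/\nu$. Differentiating (15) gives
$$\partial_t\dot d_-=\phi(t)\Big[R(t-\mu^*)-\frac{t-\mu}{\gamma(J)}\Big].$$
This is negative because $R<1/\gamma(J)$ and $0<t-\mu^*\le t-\mu$. ∎

### C. Proof for Lemma 3

**The central piece.** For $b>0$, define
$$\beta(y)=d_+(-b,b)-\int_{|y|}^bx\,w(-x,x)\,dx,\qquad|y|\le b.$$
By symmetry and Lemma 1, $\beta'(s)=\dot d_-(s,-s)$ for $-b<s<0$. By (15) and monotone convergence, $\dot d_-(s,t)\to\dot d_-(s,\infty)$ as $t\to\infty$. Lemma 2 therefore gives
$$\beta'(s)>\dot d_-(s,t),\qquad-b<s<0,\quad-s<t\le\infty.\tag{17}$$

**Choice of $b$.** If $K$ is odd, let $[-b,b]$ be the middle cell of $\mathbf h^*$. If $K$ is even, then $h^*_{K/2}=0$, and we choose $b$ so that
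$$\beta(0)=d_-(0,h^*_{K/2+1}).$$
To see that this is possible, note that $\beta(0)$ is continuous in $b$ and tends to $0$ as $b\to0$. On the other hand,
$$\beta(0)-d_-(0,\infty)=\big[d_-(-b,b)-d_-(-b,\infty)\big]+\int_{-b}^0\big[\dot d_-(s,-s)-\dot d_-(s,\infty)\big]\,ds.$$
By (2), the first bracket is at least $\log\gamma([-b,b])$, which tends to $0$ as $b\to\infty$. The integrand is positive and does not depend on $b$. Hence $\beta(0)>d_-(0,\infty)\ge d_-(0,h^*_{K/2+1})>0$ for large $b$, and the intermediate value theorem applies.

**Extension.** Suppose that $\beta$ is defined and continuous on $[-b,c]$, where $c\ge b$, and is nondecreasing on $[0,c]$. For every $L\in[2b,\infty]$, the function
$$s\longmapsto\beta(s)-d_-(s,s+L)\tag{18}$$
is strictly increasing on $[-b,c]$. This follows from (17) for $s<0$ and from Lemma 1 for $s\ge0$. For $L=2b$ the function vanishes at $s=-b$, so $\beta(s)\ge d_-(s,s+2b)>0$.

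Define $T(s)$ by $d_-(s,T(s))=\beta(s)$ if $\beta(s)<d_-(s,\infty)$, and put $T(s)=\infty$ otherwise. Then $T(-b)=b$, and the monotonicity of (18) shows that $T(s)-s$ is nondecreasing. Wherever $T(s)$ is finite, set
$$\beta(T(s))=d_+(s,T(s)).$$
This agrees with the existing value at $b$. The new values increase with $s$, because by Lemma 1, $d_+$ increases when an interval is translated to the right or extended to the left.

Starting with $c=b$, we thus extend $\beta$ to $[b,T(b)]$, then to $[T(b),T(T(b))]$, and so on. Each round advances by at least $2b$. If we reach a point where $\beta(s)=d_-(s,\infty)$, then $T$ tends to infinity there, and $\beta$ is defined on all of $[-b,\infty)$. By (18), there is at most one such point.

By the choice of $b$, the identity $\beta(h_i^*)=d_-(h_i^*,h_{i+1}^*)$ holds at $h_i^*=-b$ for odd $K$, and at $h_i^*=0$ for even $K$. Whenever it holds, $T(h_i^*)=h_{i+1}^*$. If this point is finite, (5) gives the same identity at $h_{i+1}^*$. Hence the construction ends after finitely many rounds, at $s^*=h_{K-1}^*$. Together with the symmetry of $\mathbf h^*$, this proves part 4.

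Extend $\beta$ evenly. By the implicit function theorem, $T$ is $C^1$ with $T'\ge1$ wherever it is finite and $\beta$ is $C^1$. So $\beta$ is $C^1$ except possibly at the finitely many points $\pm b,\pm T(b),\dots$. Parts 1–3 now follow from the construction and $\partial_td_->0$. ∎

### D. Proof for Lemma 4

Put $\Delta(s,t)=\beta(t)-\beta(s)-\Omega(s,t)$. By Lemma 3, $\Delta(s,T(s))=0$ whenever $T(s)$ is finite. Write $w_l(z)=w(z,z+l)$. Since $\Omega$ vanishes on centered intervals, Lemma 1 gives
$$\Omega(s,s+l)=l\int_{-l/2}^sw_l(z)\,dz,\qquad\Omega_t(-y,y)=y\,w(-y,y).\tag{19}$$
The monotonicity of $w$ gives
$$w_l(z)\le w_L(y)\quad\text{whenever }0\le z-y\le L-l.\tag{20}$$
We prove $\Delta(s,t)\ge0$ by induction on $t$ in steps of $2b$.

**Case 1: $t\le b$.** We have $\Delta(s,|s|)=0$. For $|s|<y<b$, Lemma 2 and (19) give
$$\partial_y\Delta(s,y)=\Omega_t(-y,y)-\Omega_t(s,y)\ge0.$$

In the remaining cases $t>b$. Put $r=T^{-1}(t)$, so that $-b<r\le s$ and $r+2b\le t$. By Lemma 2, $\Omega(r,y)-\Omega(s,y)$ is nondecreasing for $y\ge\max(s,|r|)$. Since $\Delta(r,t)=0$, every $t_0\in[\max(s,|r|),t]$ satisfies
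$$\Delta(s,t)\ge\beta(r)-\beta(s)+\Omega(r,t_0)-\Omega(s,t_0).\tag{21}$$

**Case 2: $s\le|r|$.** If $r\ge0$, then $s=r$ and $\Delta(s,t)=0$. Otherwise take $t_0=|r|<b$. The right side of (21) is then $\Delta(s,|r|)$, which is nonnegative by Case 1.

**Case 3: $|r|<s\le b$.** Take $L=2b$, $t_0=r+L$ and $l=t_0-s$. By (19) and (21), it suffices to show that
$$\int_{|r|}^sx\,w(-x,x)\,dx+l\int_{-l/2}^sw_l(z)\,dz\le L\int_{-b}^rw_L(y)\,dy.$$
Let $y_0=-b+(s^2-r^2)/(2L)$. In the first integral, substitute $y=-b+(s^2-x^2)/(2L)$. Then $-b\le y\le-x$, so $[-x,x]\subset[y,y+L]$. The first integral is therefore at most $L\int_{-b}^{y_0}w_L$.

In the second integral, substitute $z=-l/2+(L/l)(y-y_0)$. This maps $[y_0,r]$ onto $[-l/2,s]$, because $L(r-y_0)=(t_0^2-s^2)/2=l(s+l/2)$. The affine function $z-y$ has endpoint values
$$\frac{L-l}{2}\Big(1-\frac{s+r}{L}\Big)\qquad\text{and}\qquad L-l.$$
Both lie in $[0,L-l]$. By (20), the second term is at most $L\int_{y_0}^rw_L$, as required.

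**Case 4: $s>b$.** Put $e=T^{-1}(s)<r$, $L=s-e$ and $l=r-e\le L$. Since $T(y)-y$ is nondecreasing, $t_0=r+L=s+l$ is at most $t$. Using $\beta(s)=\beta(e)+\Omega(e,s)$ in (21), we get
$$\Delta(s,t)\ge\beta(r)-\beta(e)+L\int_e^rw_L(y)\,dy-l\int_{-l/2}^sw_l(z)\,dz.\tag{22}$$

Suppose first that $e+r\ge0$. Since $r\le T(e)$ and $r\le t-2b$, the induction hypothesis applies to $(e,r)$. It gives $\beta(r)-\beta(e)\ge l\int_{-l/2}^ew_l$. It remains to check that $l\int_e^sw_l\le L\int_e^rw_L$. This follows from (20) under the substitution $z=e+(L/l)(y-e)$.

Suppose next that $e+r<0$. Then $e<0$ and $|r|<|e|\le b<s$. For $e\le y<-|r|$, we have $[y,-y]\subset[y,y+L]$. Therefore
$$\beta(e)-\beta(r)=\int_e^{-|r|}|y|\,w(y,-y)\,dy\le\int_e^{-|r|}|y|\,w_L(y)\,dy.$$
Let $\omega(y)=L+y$ for $y<-|r|$, and let $\omega(y)=L$ otherwise. By (22), it suffices to show that
$$l\int_{-l/2}^sw_l(z)\,dz\le\int_e^r\omega(y)\,w_L(y)\,dy.\tag{23}$$

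Substitute $z(y)=-l/2+l^{-1}\int_e^y\omega$. Then $z(e)=-l/2$ and $z(r)=s$. The function $z$ is increasing and convex, because $\omega$ is positive and nondecreasing. The endpoint values of $z(y)-y$ are $-(e+r)/2$ and $s-r=L-l$. The first is at most the second, since $l/2\le|e|<s$. Thus $z(y)-y\le L-l$ throughout.

We also have $z(y)\ge y$. This is immediate for $y\le-l/2$. For $-l/2<y\le-|r|$, use $\omega(x)\ge s\ge|x|$ on $[e,y]$ and $0<y+l\le|e|$ to obtain
$$l\Big(z(y)+\frac l2\Big)\ge\frac{e^2-y^2}{2}\ge\frac{(y+l)^2-y^2}{2}=l\Big(y+\frac l2\Big).$$
For $y>-|r|$, the inequality persists because $z'=L/l\ge1$. Now (20) proves (23), and (7) follows.

**Properties of the price.** Let $t>b$ be a point near which $\beta$ is $C^1$, and put $r=T^{-1}(t)$. We have $\Delta(r,t)=0$, and $\Delta(r,t')\ge0$ for $t'$ slightly less than $t$. Together with Lemma 2, this gives
$$\beta'(t)\le\Omega_t(r,t)\le\Omega_t(-t,t)=t\,w(-t,t)<\rho^2t.$$
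The bound $\beta'(t)<\rho^2t$ also holds on $(0,b)$, by Lemmas 1 and 3. Hence $v'(t)=\rho^2t-\beta'(t)>0$.

Finally, (2) gives $v(t)=g_{[r,t]}(t)-\log\gamma([r,t])$. As $t\to\infty$, we have $r\to s^*$, and the intervals $[r,t]-\rho^2t$ exhaust $\mathbb R$. Dominated convergence gives $g_{[r,t]}(t)\to0$. Therefore $v(t)\to-\log\gamma([s^*,\infty))>0$. ∎
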